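\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{$K$-user D2D Coded Caching with Random Requesters: An Order-Optimal Tradeoff and the Limits of Shannon-Type Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In device-to-device (D2D) coded caching with random requesters, the users that will transmit are unknown when the caches are filled. Wang, Liu and Kang solved the case of three users and one sender. They also formulated the $K$-user problem with $K-s$ requesters and $s$ senders, and gave three achievable points for it. We determine the optimal worst-case rate of this problem within a factor of $4$ for every $K$, $s$, number of files $N$ and feasible cache size $M$, with no restriction on the codes. With $\mu=M/N$, the optimal rate has order
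$(1-\mu)\min\{N,\,K-s,\,1/\min\{\mu,(s+1)\mu-1\}\}$.
When $N$ exceeds an explicit threshold of order $s(K-s)^3$, the factor is $2$, and we find the exact tradeoff on a segment that starts at the smallest feasible cache size.

The converse gives each requester its own copy of the library, and thereby goes beyond Shannon-type inequalities. We show that this is unavoidable. For one sender, $M=N/2$ and $K>N$, the optimal rate is $\Theta(N)$, whereas the best bound implied by Shannon-type inequalities is $\Theta(\sqrt N)$. Finally, we apply our scheme to partially cooperative D2D networks, and show that their optimal rate is at most $8$ times that of the shared-link network at every feasible cache size.
\end{abstract}

\section{Introduction}

Caching moves traffic from busy hours to idle hours. In a \emph{placement phase}, the users store functions of a library of files. In a later \emph{delivery phase}, they reveal their requests and receive what they lack. Maddah-Ali and Niesen \cite{MAN} showed that, when a server holding the whole library broadcasts over a shared link, coded multicasting keeps the delivery rate bounded as the number of users grows. Yu \emph{et al.} \cite{YMA} characterized the optimal rate of that network within a factor of $2.00884$, and within a factor of $2$ for large libraries.

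In the device-to-device (D2D) model of Ji \emph{et al.} \cite{JCM}, the server is absent from the delivery phase, and every user both requests and transmits. The senders then jointly hold the library, and shared-link converses suffice for order optimality \cite{Yapar}. Several works let the roles of the users be unknown during placement. With offline users \cite{Yapar,MT}, some users neither request nor transmit. In partially cooperative networks \cite{TS,PV,UNR}, all users request, but only some transmit.

Wang, Liu and Kang \cite{WLK} introduced a model in which an unknown set of users makes requests and the remaining users serve them. For two requesters and one sender, they found the exact tradeoff for every number of files. Their converses are Shannon-type inequalities, several of which were found by the computer-aided method of Tian \cite{Tian}. They then posed the problem with $K-s$ requesters and $s$ senders, gave three achievable points, and left its optimal rate open.

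This problem differs from the others above in that the senders, even together, need not hold the library. As few as $s/(s+1)$ of the required bits may be available to them. As we shall see, shared-link converses are then loose by an unbounded factor, and so is the entire linear program on which the computer-aided method rests.

\subsection{Main Contributions}

\noindent 1) We characterize the optimal rate with $K-s$ random requesters and $s$ senders within a factor of $4$, for all parameters. For sufficiently many files, the factor is $2$, as in \cite{YMA}, and the first segment of the tradeoff is determined exactly (Theorem~\ref{T1}). The scheme lets each requester exploit the overlap of its cache with the \emph{joint} content of the senders. The converse shows that this overlap limits the multicasting gain.

\noindent 2) For one sender and the smallest feasible cache size, we determine the order of the best bound that Shannon-type inequalities imply. With $N$ files and $K>N$ users, it is below the optimal rate by a factor $\Theta(\sqrt N)$ (Theorem~\ref{T2}).

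\noindent 3) We show that the optimal rate of a partially cooperative D2D network is within a constant factor of the shared-link optimum whenever delivery is feasible (Theorem~\ref{T3}).

\section{System Model}

We use the model of \cite[Section V-C]{WLK}, and write $[n]=\{1,\dots,n\}$. The library $W=(W_1,\dots,W_N)$ consists of $N\ge2$ independent files, each uniform on $F$ bits. For $A\subseteq[N]$, let $W_A=(W_i)_{i\in A}$. Entropies, cache sizes and rates are normalized by $F$. There are $K$ users, of which $s\ge1$ will be senders and $r=K-s\ge2$ will be requesters.

A request vector is a vector $D=(d_1,\dots,d_K)\in\{0,1,\dots,N\}^K$ with exactly $s$ zeros. User $k$ is a sender if $d_k=0$, and requests $W_{d_k}$ otherwise. All users learn $D$ at the start of the delivery phase. A scheme consists of the following.

\noindent 1) \emph{Caching functions.} User $k$ stores $Z_k=\varphi_k(W)$, of size at most $M\le N$.

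\noindent 2) \emph{Encoding functions.} For each $D$, each sender broadcasts a fixed-length function of its own cache. We write $X^D$ for the collection of these $s$ signals, and $R^D$ for their total size.

\noindent 3) \emph{Decoding functions.} Each requester $k$ recovers $W_{d_k}$ from $(Z_k,X^D)$ without error.

If $\cS$ is the sender set of $D$ and $Z_\cS=(Z_j)_{j\in\cS}$, then
\begin{equation}\label{eq:model}
H(Z_{[K]}|W)=0,\qquad H(X^D|Z_\cS)=0,\qquad H(W_{d_k}|Z_k,X^D)=0,\quad k\notin\cS .
\end{equation}
The optimal rate $R^*(M)$ is the infimum of $\max_DR^D$ over all $F$ and all schemes. Letting $d_k$ range over $[N]$ in \eqref{eq:model} gives
\begin{equation}\label{eq:span}
H(W|Z_\cS,Z_k)=0,\qquad |\cS|=s,\quad k\notin\cS .
\end{equation}
Hence $M\ge N/(s+1)$, which we assume until Section~\ref{S:disc}. We use the notation
\begin{equation}
\mu=\frac MN,\qquad \delta=(s+1)\mu-1,\qquad c=\min\{\mu,\delta\},\qquad J=\min\{N,r\}.
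\end{equation}
Thus $c=\delta$ for $\mu\le1/s$, and $c=\mu$ for $\mu\ge1/s$. By \eqref{eq:span}, $I(Z_k;Z_\cS)=H(Z_k)+H(Z_\cS)-N\le\delta N$. This mutual information is also at most $H(Z_k)$, so
\begin{equation}\label{eq:overlap}
I(Z_k;Z_\cS)\le cN .
\end{equation}

\subsection{The Shannon bound}

Let $s=1$, and regard the $W_i$, $Z_k$ and $X^D$ as the elements of a finite ground set. A \emph{polymatroid} is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. These conditions are equivalent to the Shannon-type inequalities \cite{Yeung}. The \emph{Shannon bound} $R_{\rm Sh}(M)$ is the least $R$ for which some polymatroid on this ground set satisfies \eqref{eq:model}, with $h$ in place of $H$, together with
\[
h(W_A)=|A|,\qquad h(Z_k)\le M,\qquad h(X^D)\le R\qquad\text{for all }A,k,D .
\]
It is the value of the full linear program of \cite{Tian} for this model, and $R_{\rm Sh}(M)\le R^*(M)$.

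\section{Main Results}

Define
\begin{equation}
L_\ell(\mu)=\ell(1-\mu)-\binom\ell2c,\qquad
\Lambda=\max_{\ell\in[J]}L_\ell(\mu),\qquad
N_0=(s+1)\binom{r+1}3+2r-2 .
\end{equation}

\begin{Theo}\label{T1}
For D2D coded caching with $r=K-s\ge2$ random requesters and $s\ge1$ senders, and for $\frac1{s+1}\le\mu\le1$, the following hold.

\noindent (1) For every $N\ge2$,
\begin{equation}\label{eq:T11}
\frac\Lambda2\le\frac{N}{N+J-1}\,\Lambda\le R^*(M)\le2\Lambda .
\end{equation}
(2) For $N\ge N_0$,
\begin{equation}\label{eq:T12}
\Lambda\le R^*(M)\le2\Lambda .
\end{equation}
(3) For $N\ge N_0$ and $\mu\le\frac r{(s+1)r-1}$,
\begin{equation}\label{eq:T13}
R^*(M)=r(1-\mu)-\binom r2\big((s+1)\mu-1\big).
\end{equation}
\end{Theo}

The proof is given in Section~\ref{S:T1}. We first interpret the theorem and compare it with earlier work.

\begin{Remark}
The quantity $\Lambda$ is the sum of the nonnegative terms among $1-\mu-(k-1)c$, $k\in[J]$. For $\mu<1$ there are $\min\{J,\lfloor(1-\mu+c)/c\rfloor\}$ such terms, with $1/0=\infty$, and their mean lies between $(1-\mu)/2$ and $1-\mu$. Since $1-\mu+c=\min\{1,s\mu\}\in[\frac12,1]$, we obtain
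\[
R^*(M)=\Theta\big((1-\mu)\min\{N,\ K-s,\ 1/c\}\big)
\]
with absolute constants. For $\mu\ge1/s$, this is the order of the shared-link rate. For $\mu<1/s$, the surplus $\delta$ over the feasibility threshold takes the place of $\mu$ in the multicasting gain. In particular, for $\delta\le1/J$, coded multicasting saves at most a constant factor.
\end{Remark}

\begin{Remark}
Fix $s$ and $\mu\in(\frac1{s+1},1)$, and let $K$ and $N$ grow. The rate of \cite[Theorem 3]{WLK} then grows linearly in $J$, whereas the optimal rate stays bounded. For example, with one sender and $\mu=\frac23$, our scheme has rate $\frac23$ for all $K$ and $N$. Coded placement is essential here. By \eqref{eq:span}, an uncoded placement must store every bit at $K-s$ users or more, which requires $\mu\ge1-s/K$.
\end{Remark}

\begin{Remark}
For $K=3$ and $s=1$, we have $N_0=4$ and $\Lambda=\max\{1-\mu,3-4\mu\}$. Thus \eqref{eq:T12} contains both converse inequalities of \cite[Theorem 1(1)]{WLK}, with the same threshold on $N$.
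\end{Remark}

The converses in \cite{WLK} use only Shannon-type inequalities. Our second theorem shows that such inequalities cannot give the lower bound in \eqref{eq:T11}, even up to a constant.

\begin{Theo}\label{T2}
For $s=1$, $K\ge3$, $N\ge2$ and $M=N/2$,
\begin{align}
R^*(N/2)&\ge\frac N2\Big[1-\Big(1-\frac1N\Big)^{K-1}\Big],\label{eq:T21}\\
\tfrac14\min\{K-1,\sqrt N\}&\le R_{\rm Sh}(N/2)\le11\sqrt N+26 .\label{eq:T22}
\end{align}
In particular, if $K>N$, then $R^*(N/2)=\Theta(N)$ and $R_{\rm Sh}(N/2)=\Theta(\sqrt N)$.
\end{Theo}

The proof is given in Section~\ref{S:T2}.

\begin{Remark}
Cao and Xu \cite{CX} used non-Shannon inequalities for shared-link caching with three files and three users. Such inequalities are also known to be necessary in index coding \cite{SJ}, where lexicographic products turn small gaps between coding parameters into polynomial ones \cite{BKL}. Theorem~\ref{T2} exhibits a polynomial gap in an existing, fully symmetric caching model. The polymatroid that we construct is invariant under permutations of users and files, so the symmetry reductions of \cite{Tian,WLK} do not reduce the gap.
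\end{Remark}

\section{Proof of Theorem \ref{T1}}\label{S:T1}

\subsection{Achievability}

We work over a sufficiently large finite field $\F$ of characteristic $2$. We use the standard fact that finitely many nonzero polynomials over $\F_2$ are simultaneously nonzero at some point over such a field.

We also need the point $(\mu,R)=(\frac1{s+1},\frac{sJ}{s+1})$ of \cite[Theorem 3]{WLK}. There, each user stores one symbol of a $(K,s+1)$ MDS encoding of each file, and the senders broadcast their symbols of the requested files. Memory sharing with $(1,0)$ gives
\begin{equation}\label{eq:uni}
R^*(M)\le J(1-\mu).
\end{equation}

\subsubsection{All cache sizes}
The next lemma is our main scheme. Subfiles are indexed by vectors with one coordinate per user, in the manner of the uncoded constructions in \cite{PDA}. Here, however, a coordinate selects a generic linear projection of the subfile. As in interference elimination \cite{TC}, a requester solves for the desired and the interfering symbols together.

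\begin{Lem}\label{L:scheme}
Let $n\ge2$, $1\le t\le\min\{n,K-1\}$ and $m=(t+1)n-t$. There is a placement with $\mu=n/m$, which encodes each file separately, such that any $t$ users can satisfy arbitrary requests of all other users at total rate $n(1-\mu)$. If $t=n$, the parts of a file stored by any $t$ users determine that file.
\end{Lem}

\begin{IEEEproof}
Split each file $W_i$ into $n^K$ subfiles $W_{i,v}\in\F^m$, indexed by $v\in\mathbb Z_n^K$. Take matrices $G_{k,z}\in\F^{n\times m}$, for $k\in[K]$ and $z\in\mathbb Z_n$, to be chosen below. The placement is
\[
Z_k=\big(G_{k,v_k}W_{i,v}:\ i\in[N],\ v\in\mathbb Z_n^K\big),
\]
so that $\mu=n/m$.

Let $\cS$ be the set of the $t$ transmitting users, and let $e_k$ be the $k$-th unit vector of $\mathbb Z_n^K$. For each $v\in\mathbb Z_n^K$ and $b\in[n-1]$, User $j\in\cS$ broadcasts
\begin{equation}\label{eq:send}
G_{j,v_j}\sum_{l\notin\cS}W_{d_l,\,v-be_l}.
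\end{equation}
It can do so because every index $v-be_l$ in the sum has $j$-th coordinate $v_j$. The total rate is $tn(n-1)/m=n(1-\mu)$.

Consider a requester $k$ and a desired subfile $w=W_{d_k,v}$. For $b\in[n-1]$, put
\[
y_b=\sum_{l\notin\cS\cup\{k\}}W_{d_l,\,v+be_k-be_l}.
\]
Let $G_\cS\in\F^{tn\times m}$ be the stack of the matrices $G_{j,v_j}$, $j\in\cS$. The signals \eqref{eq:send} with index $(v+be_k,b)$ give $G_\cS(w+y_b)$. Every subfile in $y_b$ has $k$-th coordinate $v_k+b$, so User $k$ can compute $G_{k,v_k+b}\,y_b$ from its cache. It therefore knows the value of the linear map
\begin{equation}\label{eq:map}
(w,y_1,\dots,y_{n-1})\longmapsto
\Big(G_{k,v_k}w,\ \big(G_\cS(w+y_b),\ G_{k,v_k+b}\,y_b\big)_{b\in[n-1]}\Big).
\end{equation}
The output has $n+(n-1)(t+1)n=nm$ coordinates, as many as the input. Thus $w$ is decodable if the determinant of \eqref{eq:map} is nonzero.

For fixed $(\cS,k,v)$, this determinant is a polynomial in the entries of the matrices. To see that it is a nonzero polynomial, divide the $m$ coordinates into $n$ blocks of length $t$, indexed by $\mathbb Z_n$, and a tail of length $n-t$. Let $G_\cS$ select all the blocks, and let $G_{k,z}$ select Block $z$ and the tail. Suppose that the output of \eqref{eq:map} is zero. Then all tails vanish, and $y_b=-w$ on the blocks. Block $v_k$ of $w$ vanishes. So does Block $v_k+b$ of $y_b$, and hence of $w$, for every $b\in[n-1]$. Therefore $w=0$ and all $y_b=0$.

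We can thus choose the matrices so that \eqref{eq:map} is invertible for all $(\cS,k,v)$ at once. Since \eqref{eq:map} is then onto, $G_\cS$ has full row rank. For $t=n$ it is square, which proves the last claim.
\end{IEEEproof}

Put $\mu_1=1$. For $n\ge2$, apply Lemma~\ref{L:scheme} with $t=\min\{n,s\}$, giving dummy requests to any unused senders. This shows that the rate $n(1-\mu_n)$ is achievable at
\[
\mu_n=\frac1n\quad(n\le s),\qquad\qquad\mu_n=\frac n{(s+1)n-s}\quad(n\ge s).
\]
The sequence $\mu_n$ decreases to $\frac1{s+1}$. Direct substitution gives $(n-1)c=1-\mu$ at $\mu=\mu_n$. Hence
\[
2L_n(\mu_n)=n(1-\mu_n),\qquad 2L_n(\mu_{n+1})=(n+1)(1-\mu_{n+1}).
\]
The only breakpoint of $c$ is $\mu_s=1/s$, so $L_n$ is affine on $[\mu_{n+1},\mu_n]$. Memory sharing therefore achieves $2L_n$ on this interval. Taking $n<J$ proves $R^*(M)\le2\Lambda$ for $\mu\ge\mu_J$.

For $\mu\le\mu_J$, we have $(J-1)c\le1-\mu$, and so $J(1-\mu)\le2L_J(\mu)$. Now \eqref{eq:uni} gives $R^*(M)\le2\Lambda$. This proves the upper bounds in \eqref{eq:T11} and \eqref{eq:T12}.

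\subsubsection{The first segment}
By \eqref{eq:uni}, the right side of \eqref{eq:T13} is achievable at $\mu=\frac1{s+1}$. By memory sharing, it remains to achieve it at $\mu=r/m$, where now $m=(s+1)r-1$.

Let $W_i\in\F^m$, and let User $k$ store $G_kW_i$ for all $i$, where $G_k\in\F^{r\times m}$. In each sender set $\cS$, fix one sender $j_0$. For $k\notin\cS$, stack the matrices $G_j$, $j\in\cS\cup\{k\}$, into an $(m+1)\times m$ matrix. Its signed maximal minors form a row vector in its left kernel. Let $\lambda_k\in\F^{1\times r}$ be the part of this vector that multiplies $G_{j_0}$. Then $\lambda_kG_{j_0}$ is a linear combination of the rows of $G_k$ and of the $G_j$ with $j\in\cS\setminus\{j_0\}$.

We require the $r$ vectors $\lambda_k$, $k\notin\cS$, to be linearly independent. This also forces each stacked matrix to have rank $m$. Their determinant is a nonzero polynomial, as the following choice shows. Let the senders select disjoint blocks of $r$ coordinates. Let each requester select the remaining $r-1$ coordinates and one coordinate of the block of $j_0$, a different one for each requester. The $\lambda_k$ are then distinct unit vectors. Hence the requirement can be met for all $\cS$ at once.

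In the delivery phase, each sender $j\ne j_0$ broadcasts $G_jW_{d_k}$ for every requester $k$. Put $y_{k,l}=\lambda_lG_{j_0}W_{d_k}$. Requester $l$ can now compute $y_{k,l}$ for every requester $k$. Sender $j_0$ broadcasts $y_{k,l}+y_{l,k}$ for every pair of requesters $k<l$. Requester $k$ then knows $y_{k,l}$ for all $l$, and hence $G_{j_0}W_{d_k}$. Since its stacked matrix has rank $m$, it recovers $W_{d_k}$. As $1-\mu=(sr-1)/m$ and $\delta=1/m$, the rate is
\[
\frac{(s-1)r^2+\binom r2}m=r(1-\mu)-\binom r2\delta .
\]

\subsection{Converse}

The shared-link converses of \cite{YMA,WBW} reveal the caches and requested files of the users one after another. In our model, this argument stops after $s$ users, because any $s+1$ caches determine the library. To continue it, we give each requester a different library that is consistent with the senders' caches. The device of resampling variables conditionally on others is the copy lemma, which originates in \cite{ZY}; see also \cite{DFZ}.

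Fix a scheme with worst-case rate $R$ and a sender set $\cS$. Number the requesters $1,\dots,r$, and put $Y=Z_\cS$. A \emph{copy} of the library is a random variable $W^{(k)}$ such that $(Y,W^{(k)})$ has the same distribution as $(Y,W)$. Put $\tilde Z_k=\varphi_k(W^{(k)})$. Every $X^D$ with sender set $\cS$ is a function of $Y$, so it is the same signal for all copies. By \eqref{eq:model} and \eqref{eq:span},
\begin{equation}\label{eq:copy}
H(Y|W^{(k)})=0,\qquad H(W^{(k)}|Y,\tilde Z_k)=0,\qquad H(W^{(k)}_{d_k}|X^D,\tilde Z_k)=0 .
\end{equation}
Let $\ell\le r$. Given copies $W^{(1)},\dots,W^{(\ell)}$ and indices $d_1,\dots,d_\ell\in[N]$, define
\[
T_k=\big(\tilde Z_i,W^{(i)}_{d_i}\big)_{i\le k},\qquad
u_k=H(W^{(k)}|T_{k-1},\tilde Z_k),\qquad
g_k=H(W^{(k)}_{d_k}|T_{k-1},\tilde Z_k).
\]

\begin{Lem}\label{L:chain}
For any joint distribution of the copies, we have $R\ge\sum_{k=1}^\ell g_k$, $u_1\ge N(1-\mu)$, and
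\begin{equation}\label{eq:rec}
u_{k+1}=u_k-g_k-I(Y;\tilde Z_{k+1}|T_k),\qquad 1\le k<\ell .
\end{equation}
\end{Lem}

\begin{IEEEproof}
Extend $d_1,\dots,d_\ell$ to a request vector $D$ with sender set $\cS$. Then
\[
R\ge I(X^D;T_\ell)\ge\sum_{k=1}^\ell I(X^D;W^{(k)}_{d_k}|T_{k-1},\tilde Z_k)=\sum_{k=1}^\ell g_k,
\]
where the second inequality is the chain rule and the equality follows from \eqref{eq:copy}. Next, $u_1=N-H(Z_1)\ge N-M$. Finally, \eqref{eq:copy} gives $u_k=H(Y|T_{k-1},\tilde Z_k)$ and $g_k=I(Y;W^{(k)}_{d_k}|T_{k-1},\tilde Z_k)$. Hence $H(Y|T_k)=u_k-g_k$, and conditioning further on $\tilde Z_{k+1}$ gives \eqref{eq:rec}.
\end{IEEEproof}

In both applications below, the indices $d_k$ are chosen by comparing entropies. They are therefore constants, not random variables.

\subsubsection{Any $N$}\label{S:anyN}
Take the copies to be conditionally independent given $Y$. Choose $d_1,d_2,\dots$ in turn so that $d_k$ maximizes $g_k$. Subadditivity gives $g_k\ge u_k/N$. Conditional independence and \eqref{eq:overlap} give
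\[
I(Y;\tilde Z_{k+1}|T_k)\le I(Y,T_k;\tilde Z_{k+1})=I(Y;Z_{k+1})\le cN .
\]
Put $\Gamma_k=g_1+\dots+g_k$ and $\Gamma_0=0$. By Lemma~\ref{L:chain}, $u_k\ge N(1-\mu-(k-1)c)-\Gamma_{k-1}$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_k-\Gamma_{k-1}\ge1-\mu-(k-1)c-\frac{\Gamma_{k-1}}N,\qquad k\in[\ell].
\end{equation}
Summing over $k$, and using $\Gamma_0=0$ and $\Gamma_k\le R$, we obtain
\begin{equation}\label{eq:anyN}
R\ge L_\ell(\mu)-\frac{\ell-1}NR .
\end{equation}
Taking $\ell\in[J]$ that maximizes $L_\ell(\mu)$ proves the lower bound in \eqref{eq:T11}.

\subsubsection{$N\ge N_0$}
We now remove the last term of \eqref{eq:anyN}. To do so, we let each new copy agree with the previous one on the files already requested.

\begin{Lem}\label{L:large}
If $2\le\ell\le r$ and $N\ge(s+1)\binom{\ell+1}3+2\ell-2$, then $R\ge\ell(1-\mu)-\binom\ell2\delta$.
\end{Lem}

\begin{IEEEproof}
Let $\epsilon=\mu-\min_{k,i}I(Z_k;W_i)$, where the minimum is over all users and files. Since the files are independent, $I(Z_k;W_A)\ge\sum_{i\in A}I(Z_k;W_i)$. It follows that $\epsilon\ge0$ and that
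\begin{equation}\label{eq:eps}
H(Z_k|W_A)\le\mu(N-|A|)+\epsilon|A|\qquad\text{for all }k\in[K],\ A\subseteq[N].
\end{equation}
Choose $\cS$, the numbering of the requesters and $d_1$ so that the minimum is attained by Requester $1$ and File $d_1$. With $W^{(1)}=W$, we have $g_1=1-\mu+\epsilon$.

Suppose that $k<\ell$ copies and distinct indices $d_1,\dots,d_k$ have been chosen. Put $A_k=\{d_1,\dots,d_k\}$ and $V_k=W^{(k)}_{A_k}$. Draw $W^{(k+1)}$ from the conditional distribution of $W$ given $(Y,W_{A_k})$, evaluated at $(Y,V_k)$, using fresh randomness. Then $(Y,V_k,W^{(k+1)})$ is distributed as $(Y,W_{A_k},W)$. In particular, $W^{(k+1)}$ is a copy and $W^{(k+1)}_{A_k}=V_k$. By induction, $V_k=(W^{(i)}_{d_i})_{i\le k}$, which is part of $T_k$. Hence only $N-k$ files contribute to $u_{k+1}$, and we can choose $d_{k+1}\notin A_k$ with
\begin{equation}\label{eq:fresh}
g_{k+1}\ge\frac{u_{k+1}}{N-k}.
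\end{equation}
Moreover,
\begin{align}
I(Y;\tilde Z_{k+1}|T_k)&\le H(\tilde Z_{k+1}|V_k)-H(\tilde Z_{k+1}|Y,V_k)\label{eq:a}\\
&=H(Z_{k+1}|W_{A_k})+H(Y|W_{A_k})-(N-k)\label{eq:b}\\
&\le\delta(N-k)+(s+1)\epsilon k,\label{eq:c}
\end{align}
where \eqref{eq:a} holds because $T_k$ contains $V_k$ and is independent of $\tilde Z_{k+1}$ given $(Y,V_k)$, \eqref{eq:b} follows from \eqref{eq:span}, and \eqref{eq:c} applies \eqref{eq:eps} to $s+1$ caches.

Put $\tau_k=1-\mu-(k-1)\delta$ and $E_k=\sum_{i\le k}(g_i-\tau_i)$, so that $E_0=0$ and $E_1=\epsilon$. By Lemma~\ref{L:chain}, it suffices to show that $E_\ell\ge0$. Starting from $u_1\ge N\tau_1$, induction with \eqref{eq:rec} and \eqref{eq:c} gives
\[
u_{k+1}\ge(N-k)\tau_{k+1}-E_k-(s+1)\epsilon\binom{k+1}2,\qquad0\le k<\ell .
\]
Note that $N>\ell$. Substituting this bound into \eqref{eq:fresh} and rearranging yields
\[
\frac{E_{k+1}}{N-k-1}\ge\frac{E_k}{N-k}-\frac{(s+1)\epsilon\binom{k+1}2}{(N-k)(N-k-1)},\qquad1\le k<\ell .
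\]
Summing over $k$, we obtain
\begin{equation}\label{eq:E}
\frac{E_\ell}{N-\ell}\ge\epsilon\left[\frac1{N-1}-\frac{(s+1)\binom{\ell+1}3}{(N-\ell+1)(N-\ell)}\right].
\end{equation}
Since $(N-\ell+1)(N-\ell)=(N-1)(N-2\ell+2)+(\ell-1)(\ell-2)$, the hypothesis on $N$ makes the bracket in \eqref{eq:E} nonnegative.
\end{IEEEproof}

We also use the following bound from \cite[Theorem 2 and (21)]{YMA}. In a shared-link network with $r$ users and $N\ge r(r+1)/2$ files, every achievable rate satisfies
\begin{equation}\label{eq:YMA}
R\ge\ell(1-\mu)-\binom\ell2\mu,\qquad\ell\in[r].
\end{equation}
It applies here because a server can compute the senders' signals, and because $N_0\ge\binom r2+r$. Since $c=\min\{\mu,\delta\}$, Lemma~\ref{L:large} and \eqref{eq:YMA} together give $R\ge L_\ell(\mu)$ for all $\ell\in[r]$. This proves \eqref{eq:T12}. Lemma~\ref{L:large} with $\ell=r$ is the converse for \eqref{eq:T13}. The proof of Theorem~\ref{T1} is complete.

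\section{Proof of Theorem \ref{T2}}\label{S:T2}

\subsection{The lower bounds}

Here $\mu=\frac12$ and $c=0$, so \eqref{eq:Gamma} reads $\Gamma_k\ge(1-\frac1N)\Gamma_{k-1}+\frac12$. Iterating up to $k=K-1$ proves \eqref{eq:T21}. Together with \eqref{eq:uni}, this gives $R^*(N/2)=\Theta(N)$ for $K>N$.

For the lower bound in \eqref{eq:T22}, consider a feasible polymatroid with rate $R$, written in entropy notation. Let User $K$ be the sender. By \eqref{eq:span}, $Z_K$ is independent of each other cache $Z_k$. Conditioning on $Z_k$ therefore leaves the joint entropies of the signals of User $K$ unchanged.

Put $\ell=\min\{K-1,\lceil\sqrt N\rceil\}$ and $X_k=X^{(d_1,\dots,d_k,1,\dots,1,0)}$ for $k\in[\ell]$. Choose the $d_k$ in turn to maximize $H(W_{d_k}|Z_k,X_{[k-1]})$. This maximum is at least $\frac12-(k-1)R/N$. Both $X_k$ and $X_\ell$ allow User $k$ to decode $W_{d_k}$, so
\[
R\ge\sum_{k=1}^\ell I(X_\ell;X_k|X_{[k-1]})
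=\sum_{k=1}^\ell I(X_\ell;X_k|X_{[k-1]},Z_k)
\ge\frac\ell2-\binom\ell2\frac RN .
\]
Since $\binom\ell2\le N$, it follows that $R\ge\ell/4$.

\subsection{A feasible polymatroid of rate $O(\sqrt N)$}

We borrow an idea from Csirmaz's work on secret sharing \cite{Csirmaz}: a concave quadratic function of the size of a set satisfies the submodular inequalities with slack, and the slack can absorb decoding constraints. The difficulty in our setting is that the signals of two different senders must be exactly independent, so there is no slack between them. The terms $\Psi$ and $\Theta$ below handle this.

Let $T$ be a set of files and signals. Let $A\subseteq[N]$ index its files, and let $x_j$ be the number of its signals with sender $j$. Put $x=\sum_jx_j$, $P=\{j:x_j>0\}$ and $p=|P|$. For users $j\ne l$, define
\[
B_{jl}=\{d_l:\ X^D\in T,\ d_j=0\},
\]
which indexes the files that User $l$ decodes from the signals of User $j$ in $T$. Further, put
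\begin{gather*}
C_k=\bigcup_{j\ne k}B_{jk},\qquad
\Delta=\bigcup_{j<l}(B_{jl}\cap B_{lj}),\qquad
\rho_l=\sum_{j\ne l}\big(x_j-|B_{jl}|\big),\\
\Psi=|A\cup\Delta|-\sum_{j<l}|B_{jl}\cap B_{lj}|,\qquad
\Theta=\ind\{p\ge3\}\sum_{l\in P}\rho_l .
\end{gather*}
Let $q=\lceil0.4\sqrt N\rceil$, $\omega(x)=18qx-5\binom x2$ and $\alpha(p)=p+\min\{p,3\}$. Define
\begin{align}
f(T)&=4q\,\alpha(p)+\sum_j\omega(x_j)+\Psi-\Theta&&\text{when }x\le q,\label{eq:f}\\
f_k(T)&=8q\,\ind\{x>x_k\}+\omega(x-x_k)+|(A\cup\Delta)\setminus C_k|&&\text{when }x-x_k\le q.\label{eq:fk}
\end{align}
On small sets, $f(T)$ plays the role of $H(T)$, and $f_k(T)$ that of $H(T|Z_k)$. Both domains are closed under taking subsets. The following lemma is proved in the Appendix.

\begin{Lem}\label{L:local}
On their domains, these functions have the following properties.

\noindent (a) $f_k$ is submodular and nondecreasing. It does not depend on the signals with sender $k$, and adding any other signal raises it by at least $13q$.

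\noindent (b) $f$ is submodular.

\noindent (c) $f-f_k$ is nondecreasing for every $k$.

\noindent (d) $f\le f_k+f_l$ whenever $k\ne l$.
\end{Lem}

By (a) and (c), $f$ is nondecreasing, $f\ge13qx$ and $f_k\ge13q(x-x_k)$. Since $N\le6.25q^2$, we have
\begin{equation}\label{eq:small}
f(T)<N\ \Rightarrow\ x<q/2,\qquad\qquad f_k(T)<N\ \Rightarrow\ x-x_k<q/2 .
\end{equation}

Write a subset of the ground set as $U=T\cup Z_{\mathcal I}$, with $\mathcal I\subseteq[K]$. Let $h(U)$ be the least of the following candidate values:
\begin{itemize}
\item $N$;
\item $N/2+f_k(T)$, for each $k$ such that $\mathcal I\subseteq\{k\}$ and $f_k(T)$ is defined;
\item $f(T)$, if $\mathcal I=\emptyset$ and $f(T)$ is defined.
\end{itemize}
Then $h(\emptyset)=0$. A candidate for $U$ is available for each subset of $U$ with no larger value, so $h$ is nondecreasing.

We next prove $h(U)+h(U')\ge h(U\cup U')+h(U\cap U')$, where $U'=T'\cup Z_{\mathcal I'}$. If $h(U)$ or $h(U')$ equals $N$, this follows from monotonicity and $h\le N$. Otherwise, \eqref{eq:small} shows that all values used below are defined. Up to exchanging $U$ and $U'$, there are three cases.

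\noindent 1) Both minima use $f$, or both use the same $f_k$. The claim follows from (b) or (a).

\noindent 2) $h(U)=f(T)$ and $h(U')=N/2+f_k(T')$. By (c) and (a),
\[
f(T)-f(T\cap T')\ge f_k(T)-f_k(T\cap T')\ge f_k(T\cup T')-f_k(T').
\]
This suffices, because $f(T\cap T')$ is a candidate for $U\cap U'$, and $N/2+f_k(T\cup T')$ is a candidate for $U\cup U'$.

\noindent 3) $h(U)=N/2+f_k(T)$ and $h(U')=N/2+f_l(T')$, with $k\ne l$. Then $U\cap U'$ contains no cache and fewer than $q$ signals. By (a) and (d),
\[
h(U)+h(U')\ge N+f_k(T\cap T')+f_l(T\cap T')\ge N+f(T\cap T')\ge h(U\cup U')+h(U\cap U').
\]

Thus $h$ is a polymatroid, and it remains to check feasibility. We have $f(W_A)=f_k(W_A)=|A|$, so $h(W_A)=|A|$. As $h\le N=h(W)$, the library determines all other elements. Also, $h(Z_k)=N/2$. If $X^D$ has sender $j$, then $f_j(\{X^D\})=0$, so $h(Z_j,X^D)=h(Z_j)$. For $k\ne j$, we have $d_k\in C_k$, so $f_k(\{X^D,W_{d_k}\})=f_k(\{X^D\})$. This is the decoding constraint. Finally,
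\[
h(X^D)\le f(\{X^D\})=26q\le11\sqrt N+26,
\]
which completes the proof of Theorem~\ref{T2}.

\section{Discussions: Partially Cooperative D2D Networks}\label{S:disc}

The scheme of Lemma~\ref{L:scheme} is also useful when the senders have requests of their own. In the model of Tebbi and Sung \cite{TS}, all $K$ users request files, and only $s$ of them transmit. The transmitting set is unknown during placement and is revealed before delivery. Each user may decode all received signals jointly. Delivery is feasible exactly when $\mu\ge1/s$.

Let $R_{\rm pc}(M)$ be the optimal worst-case rate of this network, and let $R_{\rm sl}(M)$ be that of the $K$-user shared-link network, both with zero error.

\begin{Theo}\label{T3}
Let $2\le s\le K-1$. Then $R_{\rm pc}(N/n)\le2(n-1)$ for every $n\in[s]$. Moreover, for all $N\ge2$ and $1/s\le\mu\le1$,
\[
R_{\rm sl}(M)\le R_{\rm pc}(M)\le8R_{\rm sl}(M).
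\]
If $N\ge K(K+1)/2$, the constant $8$ can be replaced by $4$.
\end{Theo}

\begin{IEEEproof}
The first claim is trivial for $n=1$. For $2\le n\le s$, use Lemma~\ref{L:scheme} with $t=n$, so that $\mu=1/n$. Select $n$ of the transmitting users. They serve all other users at rate $n-1$. Each selected user also broadcasts its stored parts of the files requested by the other $n-1$ selected users. This costs a further $n-1$, and it satisfies these requests by the last claim of the lemma.

A server can compute all D2D signals, so $R_{\rm sl}\le R_{\rm pc}$. For the other direction, put
\[
L'_\ell=\ell(1-\mu)-\binom\ell2\mu,\qquad\Lambda'=\max_{\ell\in[\min\{N,K\}]}L'_\ell .
\]
Choose $n\in[s-1]$ with $\mu\in[\frac1{n+1},\frac1n]$. The affine function $4L'_n$ equals $2n$ and $2(n-1)$ at the two endpoints, so memory sharing gives $R_{\rm pc}\le4L'_n$. If $n\le N$, this is at most $4\Lambda'$.

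If $n>N$, then $N<K$ and $\mu\le\frac1{N+1}$, so $\Lambda'\ge L'_N\ge N/2$. With a $(K,s)$ MDS placement, the senders can broadcast the whole library at rate $N$. Hence $R_{\rm pc}\le4\Lambda'$ in this case too.

The argument of Section~\ref{S:anyN} applies to the shared-link network with $Y=W$, $r=K$ and $c=\mu$, and gives $R_{\rm sl}\ge\Lambda'/2$. For $N\ge K(K+1)/2$, \eqref{eq:YMA} with $r=K$ gives $R_{\rm sl}\ge\Lambda'$.
\end{IEEEproof}

\begin{Remark}
The deterministic schemes of \cite{TS,PV} require $\mu\ge(K-s+1)/K$, and the random scheme of \cite{TS} requires $\mu>1/s$. The scheme of \cite{UNR} covers all feasible cache sizes, and its rate at $\mu=1/s$ is $K(s-1)/s$ \cite[Remark 1]{UNR}. At that point, Theorem~\ref{T3} gives $2(s-1)$ for every $K$. Our scheme decodes the signals of several senders jointly, whereas \cite{UNR} assumes one-shot delivery.
\end{Remark}

\section{Conclusions}

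We characterized the optimal rate of D2D coded caching with $K-s$ random requesters and $s$ senders within a factor of $4$. For $N\ge N_0$, the factor is $2$, and the first segment of the tradeoff is exact. The multicasting gain is governed by the overlap between one cache and the joint content of the senders. For one sender, $M=N/2$ and $K>N$, Shannon-type inequalities underestimate the optimal rate by a factor of order $\sqrt N$. The exact tradeoff for general parameters remains open. It is also open whether the rates of Lemma~\ref{L:scheme} can be reached with a number of subfiles that is subexponential in $K$.

\appendices
\section{Proof of Lemma \ref{L:local}}

For a set function $g$ and an element $e\notin T$, write $\partial_eg=g(T+e)-g(T)$. For distinct $e,e'\notin T$, write
\[
\partial^2g=g(T+e+e')-g(T+e)-g(T+e')+g(T).
\]
Submodularity is equivalent to $\partial^2g\le0$ whenever $T+e+e'$ is in the domain. Quantities without an argument are evaluated at $T$.

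Adding a new file $W_a$ raises $f$ by $\ind\{a\notin\Delta\}$, and raises $f_k$ by $\ind\{a\notin\Delta\cup C_k\}$. Both increments are nonnegative and nonincreasing in $T$, and the first is at least the second. This settles every case of (a)--(c) in which an added element is a file.

From now on, the added elements are signals $X=X^D$ and $X'=X^{D'}$, with senders $j$ and $j'$. Put
\[
\chi=\ind\{j\ne j'\text{ and }d_{j'}=d'_j\notin B_{jj'}\cup B_{j'j}\}.
\]
An element of $\Delta(T+X+X')$ that lies in neither $\Delta(T+X)$ nor $\Delta(T+X')$ must enter $B_{jj'}$ through $X$ and $B_{j'j}$ through $X'$. There are at most $\chi$ such elements. Also, $C_k(T+X+X')=C_k(T+X)\cup C_k(T+X')$. Since $\Delta$ and $C_k$ grow with $T$, it follows that
\begin{equation}\label{eq:chi}
\partial^2|A\cup\Delta|\le\chi,\qquad\partial^2|A\cup\Delta\cup C_k|\le\chi .
\end{equation}

\subsection{Proof of (a)}

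The signals with sender $k$ affect $\Delta$ only within $C_k$, so they do not affect $f_k$. Adding any other signal raises $\omega(x-x_k)$ by at least $18q-5(q-1)$, and lowers the last term of \eqref{eq:fk} by at most $1$. Hence it raises $f_k$ by at least $13q$.

Now let $j,j'\ne k$. The indicator in \eqref{eq:fk} is submodular, and $\partial^2\omega(x-x_k)=-5$. The last term of \eqref{eq:fk} equals $|A\cup\Delta\cup C_k|-|C_k|$. By \eqref{eq:chi} and $\partial^2|C_k|\ge-1$, its second difference is at most $2$. Thus $\partial^2f_k<0$.

\subsection{Proof of (b)}

We first treat $\Psi$. If $j\ne j'$, the only term of $\sum_{i<l}|B_{il}\cap B_{li}|$ that depends on both signals is $|B_{jj'}\cap B_{j'j}|$, and its second difference is exactly $\chi$. If $j=j'$, put
\[
\nu=\big|\{l\in P\setminus\{j\}:\ d_l=d'_l\notin B_{jl}\}\big| .
\]
Then $\partial^2|B_{jl}\cap B_{lj}|$ is $0$ or $-1$, and it is $-1$ only for users $l$ counted by $\nu$. By \eqref{eq:chi},
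\begin{equation}\label{eq:Psi}
\partial^2\Psi\le0\quad\text{if }j\ne j',\qquad\qquad\partial^2\Psi\le\nu\quad\text{if }j=j' .
\end{equation}

Next, write $\Theta=\sum_l\theta_l\rho_l$, where $\theta_l=\ind\{l\in P,\ p\ge3\}$. We have $0\le\rho_l\le q$ and
\begin{equation}\label{eq:rho}
\partial_X\rho_l=\ind\{l\ne j,\ d_l\in B_{jl}\}.
\end{equation}
Hence $\rho_l$ is nondecreasing and $\partial^2\rho_l\ge0$. The $\theta_l$ are nondecreasing, and so is $\Theta$. Adding $X$ changes at most three of the $\theta_l$, and it changes none unless $j\notin P$ and $p\ge2$. Up to exchanging $X$ and $X'$, there are four cases.

\emph{Case 1: $j\in P$ and $j'\ne j$.} The terms in $\alpha$ and $\omega$ have zero second difference. Here $\partial_X\Theta=\sum_l\theta_l\,\partial_X\rho_l$, which is nondecreasing in $T$ by \eqref{eq:rho}. Thus $\partial^2\Theta\ge0$, and \eqref{eq:Psi} gives $\partial^2f\le0$.

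\emph{Case 2: $j=j'\in P$.} The term in $\alpha$ is constant, and the terms in $\omega$ contribute $-5$. If $p\ge3$, then \eqref{eq:rho} gives $\partial^2\Theta=\nu$. If $p\le2$, then $\partial^2\Theta=0$ and $\nu\le1$. In both situations, \eqref{eq:Psi} gives $\partial^2f<0$.

\emph{Case 3: $j=j'\notin P$.} The term in $\alpha$ contributes $-4q(\alpha(p+1)-\alpha(p))\le-4q$, the terms in $\omega$ contribute $-5$, and $\partial^2\Psi\le\nu\le q$. Each $\theta_l$ takes a common value $\theta'_l$ on $T+X$, $T+X'$ and $T+X+X'$. Therefore
\[
\partial^2\Theta=\sum_l\theta'_l\,\partial^2\rho_l-\sum_l(\theta'_l-\theta_l)\rho_l\ge-3q,
\]
and $\partial^2f<0$.

\emph{Case 4: $j\ne j'$ and $j,j'\notin P$.} The terms in $\omega$ contribute $0$, the function $\alpha$ is concave, and $\partial^2\Psi\le0$. It remains to consider $\Theta$. If $p\le1$, then $\Theta$ vanishes on $T$, $T+X$ and $T+X'$, so $\partial^2\Theta\ge0$. If $p\ge3$, then
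\[
\partial^2\Theta=\sum_{l\in P}\partial^2\rho_l+(\partial_{X'}\rho_j)(T+X)+(\partial_X\rho_{j'})(T+X')\ge0 .
\]
If $p=2$, monotonicity gives $\partial^2\Theta\ge-\Theta(T+X')\ge-3q$, while the term in $\alpha$ contributes $4q(7-2\cdot6+4)=-4q$. Thus $\partial^2f\le0$ for every $p$.

\subsection{Proof of (c)}

Put $\beta=4q\,\alpha(p)-8q\,\ind\{x>x_k\}$ and $p'=|P\setminus\{j\}|$. If $j\in P$, then $\partial_X\beta=0$. If $j\notin P$ and $p\le1$, then $\alpha$ increases by $2$, so $\partial_X\beta\ge0$. If $j\notin P$ and $p\ge2$, then $x>x_k$ already holds, so $\partial_X\beta\ge4q$.

Adding $X$ enlarges at most $p'$ of the sets $B_{jl}\cap B_{lj}$, each by one element. Hence $\partial_X\Psi\ge-p'$. By \eqref{eq:rho} and the properties of the $\theta_l$, we have $\partial_X\Theta\le p'+3q\,\ind\{j\notin P,\ p\ge2\}$. Combining these bounds gives
\begin{equation}\label{eq:beta}
\partial_X(\beta+\Psi-\Theta)\ge-2p' .
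\end{equation}

If $j=k$, then $f_k$ is unchanged, and \eqref{eq:beta} gives $\partial_X(f-f_k)\ge13q-2p'\ge0$.

Suppose that $j\ne k$ and that $t=|P\setminus\{j,k\}|\ge1$. The terms in $\omega$ contribute $5(x-x_k-x_j)\ge5t$ to $\partial_X(f-f_k)$. The last term of \eqref{eq:fk} increases by at most $t$, because a new element of $B_{jk}\cap B_{kj}$ lies in $C_k(T+X)$. As $p'\le t+1$, \eqref{eq:beta} gives
\[
\partial_X(f-f_k)\ge5t-t-2(t+1)\ge0 .
\]

Finally, suppose that $j\ne k$ and $P\subseteq\{j,k\}$. On both $T$ and $T+X$, we have $\Theta=0$, $\Delta=B_{jk}\cap B_{kj}$, $\Psi=|A\setminus\Delta|$ and $C_k=B_{jk}$. Hence
\[
f-f_k=\beta+\omega(x_k)+|A\cap(B_{jk}\setminus B_{kj})| ,
\]
and none of these terms decreases when $X$ is added.

\subsection{Proof of (d)}

First let $P\subseteq\{k,l\}$. Then
\begin{align*}
f&=8qp+\omega(x_k)+\omega(x_l)+|A\setminus(B_{kl}\cap B_{lk})|\\
&\le8qp+\omega(x_k)+\omega(x_l)+|A\setminus B_{lk}|+|A\setminus B_{kl}|=f_k+f_l .
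\end{align*}
A general $T$ is obtained from such a set by adding signals whose senders are neither $k$ nor $l$. By (b), each such signal $X$ raises $f$ by at most $f(\{X\})-f(\emptyset)=26q$. By (a), it raises $f_k+f_l$ by at least $26q$. The inequality is therefore preserved, and Lemma~\ref{L:local} is proved.

\end{document}
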